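# THE OPTIMAL RATE EXPONENT OF INERTIAL PROXIMAL ALGORITHMS FOR VARYING CONVEX POTENTIALS COMPARABLE TO A SQUARED SEMINORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a Hilbert space, Attouch and Cabot observed that Nesterov's rate $1/N^2$ persists when the convex potential changes at each iteration, provided that it never increases and keeps its minimal value. We remove the ordering. The potentials, minus their common minimal value, may oscillate freely between $\Psi$ and $K\Psi$, where $K>1$ and $\Psi$ is an unknown translate of an unknown squared seminorm from a given class. The class is assumed to contain the squared Hilbert norm and to be stable under sums, linear changes of variable and Moreau envelopes. We prove that the dimension-free minimax error after $N$ proximal steps is $N^{-2+\tau+o(1)}$, where $\tau\in[0,1]$ is the Gurarii–James exponent of the basic sequences of the class with basis constant $\sqrt K$. The lower bound covers adaptive and randomized methods. Every exponent below $2-\tau$ is attained by a relaxed inertial proximal algorithm that stores $\mathcal O(\log N)$ vectors. Its coefficients are predetermined, and are obtained by a separation argument. Consequently, either the class is superreflexive and a polynomial acceleration survives every $K$, or the minimax error is of order $1/N$ for every $K>1$.

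*Mathematics Subject Classification.* 46B15, 65K05, 90C25, 90C60.

*Key words and phrases.* Basic sequences; inertial proximal method; Moreau envelope; oracle complexity; superreflexivity; varying potential.

## 1. INTRODUCTION

In all that follows, $\mathcal H$ denotes an infinite-dimensional real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\operatorname{prox}_{\mu\Phi}$ and $\operatorname{env}_\mu\Phi$ for the proximal mapping and the Moreau envelope of a convex function $\Phi$, see Appendix A. Attouch and Cabot [3] obtained fast convergence of the values for the Relaxed Inertial Proximal Algorithm

$$
(\mathrm{RIPA})\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})\\ x_{k+1}=(1-\rho_k)y_k+\rho_k\operatorname{prox}_{\mu_k\Phi}(y_k).\end{cases}
$$

They view it as an inertial gradient method for the potential $\operatorname{env}_{\mu_k}\Phi$, which changes at each step. They also make two observations. Their proof applies to general nonincreasing sequences of potentials [3, Section 2.6], and several geometric properties of a function pass to its Moreau envelopes [3, Section 2.5]. We show that geometry can take the place of the ordering, and we determine how much acceleration it preserves.

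**1.1. (RIPA) with a varying potential.** The first observation yields the following result.

**Theorem 1.1.** ([3, Theorem 2.5 and Section 2.6]) *Let $(\Phi_k)$ be a nonincreasing sequence of convex functions with $1$-Lipschitz gradients, all attaining the same minimal value $\Phi^*$. With Nesterov's coefficients $\alpha_k$, the iteration $y_k=x_k+\alpha_k(x_k-x_{k-1})$, $x_{k+1}=y_k-\nabla\Phi_k(y_k)$ satisfies $\Phi_k(x_k)-\Phi^*=\mathcal O(1/k^2)$.*

The ordering excludes least squares problems with fluctuating weights, and networks whose links come and go. In such cases one may only know that the potentials remain comparable to each other. Averaged gradient steps still give the rate $1/N$. The question is whether inertia can do better.

**1.2. Geometries and chains.** We work with classes of functions that are stable under the Moreau envelope.

**Definition 1.2.** A *geometry* is a set $\mathscr G$ of functions $\psi=\frac12q^2$, with $q$ a continuous seminorm on $\mathcal H$, such that

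- $\frac12\|\cdot\|^2\in\mathscr G$;
- $\psi+\psi'$, $\psi\circ T$ and $\operatorname{env}_\mu\psi$ belong to $\mathscr G$ whenever $\psi,\psi'\in\mathscr G$, $T:\mathcal H\to\mathcal H$ is bounded and linear, and $\mu>0$.

The smallest geometry is the set $\mathscr Q$ of continuous nonnegative quadratic forms. For a Banach space $X$, let $\mathscr G_X$ be the smallest geometry containing $\frac12\|T\cdot\|_X^2$ for all bounded linear $T:\mathcal H\to X$. It describes consistent linear equations whose residual is measured in $X$.

Given a geometry $\mathscr G$ and $K>1$, our assumption is

$$
(H)\quad\begin{cases}\bullet\ \Phi_k:\mathcal H\to\mathbb R\text{ is convex and continuous for every }k\ge1;\\ \bullet\ \Psi=\psi(\cdot-x^*)\text{ for some }\psi\in\mathscr G\text{ and }x^*\in\mathcal H;\\ \bullet\ \text{there is }\Phi^*\in\mathbb R\text{ such that }\Psi\le\Phi_k-\Phi^*\le K\Psi\text{ for every }k\ge1.\end{cases}
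$$

A method knows $\mathscr G$ and $K$, but not $\psi$, $x^*$ or $\Phi^*$. We consider two models.

- In the *proximal model*, the $k$-th call, made at a point $y$, returns $p=\operatorname{prox}_{\Phi_k}(y)$ and $\Phi_k(p)$.
- In the *gradient model*, each $\Phi_k$ has a $1$-Lipschitz gradient, and the $k$-th call returns $\nabla\Phi_k(y)$ and $\Phi_k(y)$.

After $N$ calls the method outputs a point $\hat x$. Its choices are arbitrary measurable functions of the previous answers and of a random seed. In either model, set

$$
E_N=\inf_{\text{methods}}\ \sup\big\{\mathbb E\,\Psi(\hat x):\ (H)\text{ holds and }\|x^*\|\le1\big\}.
$$

We call $(v_1,\dots,v_m)$ a *$K$-chain* for $\psi$ if

$$
\psi\Big(\sum_{l\le i}c_lv_l\Big)\le K\,\psi\Big(\sum_{l\le m}c_lv_l\Big)\qquad\text{for all }i\le m,\ c\in\mathbb R^m.
$$

Apart from vectors on which $q$ vanishes, this is a basic sequence with basis constant at most $\sqrt K$. Let $M_m(K)$ be the least constant such that $\psi(\sum_lv_l)\le M_m(K)\sum_l\psi(v_l)$ for all $\psi\in\mathscr G$ and all $K$-chains of length $m$ for $\psi$. The *Gurarii–James exponent* of $\mathscr G$ is

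$$
\tau(K)=\lim_{m\to+\infty}\frac{\log M_m(K)}{\log m}\in[0,1].
$$

The limit exists, and $\tau$ is continuous on $]1,+\infty[$ (Lemmas B.1 and B.2).

**1.3. Main results.**

**Theorem 1.3.** *Let $\mathscr G$ be a geometry and $K>1$. The following holds in both models.*

(i) $E_N=N^{-2+\tau(K)+o(1)}$ *as* $N\to+\infty$.

(ii) *For every $\beta\in\,]0,2-\tau(K)[$ there are a constant $C=C(\mathscr G,K,\beta)$ and a method such that, under $(H)$, for every starting point $x_0$ and every $N\ge2$,*

$$
\Psi(\hat x)\le C\,\|x_0-x^*\|^2\,N^{-\beta}
$$

*after at most $N$ calls. Its queries and its output are linear combinations, with predetermined coefficients, of $x_0$ and of the vectors returned so far. It uses no function values and stores $\mathcal O(\log N)$ vectors.*

Thus line searches, cutting planes and randomization cannot improve on the exponent given by inertia and relaxation.

A Banach space $Y$ is *finitely representable in $\mathscr G$* if, for every finite-dimensional $F\subset Y$ and every $\varepsilon>0$, there are $\frac12q^2\in\mathscr G$ and a linear map $J:F\to\mathcal H$ with $\|y\|\le q(Jy)\le(1+\varepsilon)\|y\|$ on $F$. We call $\mathscr G$ *superreflexive* if every such $Y$ is reflexive.

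**Theorem 1.4.** *Let $\mathscr G$ be a geometry, and consider either model.*

(i) *If $\mathscr G$ is superreflexive, then for every $K>1$ there is $\beta>1$ such that $E_N=\mathcal O(N^{-\beta})$.*

(ii) *Otherwise, for every $K>1$ there are $c,C>0$ such that $c/N\le E_N\le C/N$ for all $N\ge2$.*

(iii) *The geometry $\mathscr G_X$ is superreflexive if and only if the Banach space $X$ is superreflexive.*

Section 3 shows that the exponent $2-\tau(K)$ equals $1+\frac2\pi\arcsin K^{-1/2}$ for $\mathscr Q$. For $\mathscr G_{L^p}$ with $1<p<2$, it tends to $3-2/p$ as $K\downarrow1$, although a fixed potential allows the exponent $2$.

We do not claim that the endpoint $\beta=2-\tau(K)$ is attained. The coefficients in Theorem 1.3(ii) are generated by a finite table, which we prove to exist but do not compute in general. The constant $C$ may be very large.

**1.4. Inertia, varying potentials and geometry.** For a fixed potential, the rate $1/N^2$ is due to Nesterov [19] and, for proximal steps, to Güler [10]. Its sensitivity to errors was analyzed by Devolder–Glineur–Nesterov [7]. Acceleration is known to survive summable changes of metric (Bonettini–Porta–Ruggiero [6]) and rare changes of a network (Rogozin et al. [21]). Metelev et al. [17] accelerate consensus by discarding links, which makes the potentials nonincreasing. For arbitrary changes of the network this acceleration is impossible, see Kovalev et al. [15]. The tracking of a moving minimizer is a different problem, for which we refer to [14, 16]. None of these works gives an exponent larger than $1$ under a persistent oscillation by a fixed factor.

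Our lower bound uses the resisting oracle of Nemirovski–Yudin [18]. Its closest antecedent is due to Goujaud–Taylor–Dieuleveut [9], who use $\|\cdot\|_\infty^2$ to show that $1/N$ is optimal for nonsmooth convex functions with a quadratic upper bound.

Upper estimates for basic sequences, and their link with superreflexivity, are due to Gurarii–Gurarii [11] and James [13]. Our recursion on blocks is modeled on their argument. The idea of turning the multipliers of orthogonality conditions into fixed step coefficients comes from Drori–Taylor [8]. Self-similar schedules also appear in Altschuler–Parrilo [2]. The geometry of the ambient space is known to govern online learning, see Srebro–Sridharan–Tewari [22]. Here the ambient space is always Hilbertian, and the relevant geometry is that of the unknown potential.

## 2. CONVERGENCE RATE OF THE VALUES

Fix a geometry $\mathscr G$ and $K>1$. A pair $(u,g)\in\mathcal H^2$ is *admissible* for $\psi$ if

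$$
\psi(u)+\langle g,v-u\rangle\le K\psi(v)\qquad\text{for all }v\in\mathcal H.\tag{1}
$$

In that case $(tu,tg)$ is admissible for every real $t$. Sections 2.1–2.3 use only the assumption

$$
(H')\quad\begin{cases}\bullet\ \Psi=\psi(\cdot-x^*),\text{ with }\psi\in\mathscr G\text{ and }\psi\le\frac12\|\cdot\|^2;\\ \bullet\ \text{a call at }y\text{ returns a vector }g(y)\text{ such that }(y-x^*,g(y))\text{ is admissible for }\psi.\end{cases}
$$

Two calls at the same point may return different vectors.

**2.1. Preliminary results.**

**Lemma 2.1.** *In the gradient model, $(H)$ implies $(H')$ with $g(y)=\nabla\Phi_k(y)$. In the proximal model, $(H)$ implies $(H')$ with $\operatorname{env}_1\psi$ in place of $\psi$ and $g(y)=y-\operatorname{prox}_{\Phi_k}(y)$.*

*Proof.* In the gradient model, $x^*$ minimizes $\Phi_k$, so $\Psi\le\Phi_k-\Phi^*\le\frac12\|\cdot-x^*\|^2$. By convexity,

$$
\Psi(y)+\langle\nabla\Phi_k(y),x-y\rangle\le\Phi_k(x)-\Phi^*\le K\Psi(x),
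$$

which is (1). In the proximal model, apply this to the functions $\operatorname{env}_1\Phi_k$, using (10) in Appendix A. $\square$

**Lemma 2.2.** *(descent rule) If $\psi\le\frac12\|\cdot\|^2$ and $(u,g)$ is admissible for $\psi$, then*

$$
\tfrac1K\psi(u)+\tfrac12\big\|u-\tfrac1Kg\big\|^2\le\tfrac12\|u\|^2.
$$

*Proof.* Taking $v=g/K$ in (1) gives $\psi(u)\le\langle g,u\rangle-\frac1{2K}\|g\|^2$. Divide by $K$. $\square$

**Lemma 2.3.** *(approximate chains) Let $K'>K$ and $m\ge2$. There is $\varepsilon>0$ with the following property. Let $\psi=\frac12q^2\in\mathscr G$, $v_1,\dots,v_m\in\mathcal H$ and $V=\max_lq(v_l)$. If*

$$
q\Big(\sum_{l\le i}c_lv_l\Big)\le\sqrt K\,q\Big(\sum_{l\le m}c_lv_l\Big)+\varepsilon V\qquad\text{for all }1\le i<m,\ c\in[-1,1]^m,\tag{2}
$$

*then $\psi(\sum_lv_l)\le4M_m(K')\sum_l\psi(v_l)$.*

*Proof.* Choose $\varepsilon\le\frac1{4m}$ such that $K(1+4m\varepsilon)^2\le K'$. We may suppose $V>0$. Note that (2) also holds for $i=0$ and $i=m$.

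Let $I=\{l:q(v_l)\ge V/m\}$. Take $c$ supported in $I$ with $\|c\|_\infty=|c_i|=1$, and put $w=\sum_lc_lv_l$. Since $c_iv_i$ is the difference of two partial sums,

$$
V/m\le q(v_i)\le2\sqrt K\,q(w)+2\varepsilon V.
$$

Hence $V\le4m\sqrt K\,q(w)$, and the right-hand side of (2) is at most $\sqrt{K'}\,q(w)$. Replacing $v_l$ by $0$ for $l\notin I$ therefore produces a $K'$-chain. The sum of the discarded vectors has seminorm at most $V$. Since $M_m(K')\ge1$,

$$
q\Big(\sum_lv_l\Big)\le\Big(M_m(K')\sum_lq(v_l)^2\Big)^{1/2}+V\le2\Big(M_m(K')\sum_lq(v_l)^2\Big)^{1/2}.\qquad\square
$$

**2.2. An averaging inequality.** Convexity gives $m\,\psi(\frac1m\sum_lv_l)\le\sum_l\psi(v_l)$. The next result replaces the factor $m$ by $m^\beta$, at the price of a linear term in each $v_l$. This term depends only on calls that can be made before $v_l$ is produced.

**Proposition 2.4.** *Let $0<\beta<2-\tau(K)$. There exist an integer $m\ge2$, finite sets*

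$$
\Lambda_i\subset\{\lambda\in\mathbb R^i:\lambda_1+\dots+\lambda_i=1\}\qquad(1\le i<m),
$$

*and real numbers $\nu_{l,\lambda}$ ($\lambda\in\Lambda_i$, $i<l\le m$) with the following property. Let $\psi\in\mathscr G$ and $v_1,\dots,v_m\in\mathcal H$. For each $i<m$ and $\lambda\in\Lambda_i$, let $g_\lambda$ be such that $(\sum_{l\le i}\lambda_lv_l,\,g_\lambda)$ is admissible for $\psi$. Then*

$$
m^\beta\,\psi\Big(\frac1m\sum_{l=1}^mv_l\Big)\le\sum_{l=1}^m\big(\psi(v_l)+\langle d_l,v_l\rangle\big),\qquad\text{where}\quad d_l=\sum_{i<l}\ \sum_{\lambda\in\Lambda_i}\nu_{l,\lambda}\,g_\lambda.\tag{3}
$$

*Proof.* By continuity of $\tau$, there is $K'>K$ with $\beta<2-\tau(K')$. Fix $m\ge2$ such that $4M_m(K')\le m^{2-\beta}$, and let $\varepsilon$ be given by Lemma 2.3. Choose $h,\delta>0$ with

$$
(1+\sqrt K)\,mh+m^{3/2}\sqrt\delta\le\varepsilon.
$$

For each $i<m$, take a finite $h$-net of $[-1,1]^i$ for the supremum norm, made of points of $[-1,1]^i$ whose coordinates have a nonzero sum. Divide each point by this sum to obtain $\Lambda_i$.

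Call *configuration* a family $(\psi,(v_l),(g_\lambda))$ as in the statement, normalized by $\sum_l\psi(v_l)=1$. Associate with it

$$
t=m^\beta\psi\Big(\frac1m\sum_lv_l\Big),\qquad\xi=\big(\langle g_\lambda,v_l\rangle\big)_{\lambda\in\Lambda_i,\ i<l\le m}.
$$

Let $\mathcal C$ be the set of all the resulting pairs $(t,\xi)$. It lies in a finite-dimensional space.

*Step 1: $\mathcal C$ is convex.* Take two configurations and $\theta\in[0,1]$, and identify $\mathcal H\oplus\mathcal H$ isometrically with $\mathcal H$. The function $(u,u')\mapsto\psi(u)+\psi'(u')$ belongs to $\mathscr G$. Together with the vectors

$$
(\sqrt\theta\,v_l,\sqrt{1-\theta}\,v'_l)\qquad\text{and}\qquad(\sqrt\theta\,g_\lambda,\sqrt{1-\theta}\,g'_\lambda),
$$

it forms a configuration, as one sees by adding the two inequalities (1). The associated pair is $\theta(t,\xi)+(1-\theta)(t',\xi')$.

*Step 2: if $(t,\xi)\in\mathcal C$ and $\|\xi\|_\infty<\delta$, then $t\le1$.* Let $c\in[-1,1]^m$ and $1\le i<m$. Take a net point $c'$ within distance $h$ of $(c_1,\dots,c_i)$. Let $s$ be the sum of its coordinates and $\lambda=c'/s$. Put

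$$
a=\sum_{l\le i}c'_lv_l,\qquad a'=\sum_{l>i}c_lv_l.
$$

The pair $(a,sg_\lambda)$ is admissible, and $|\langle sg_\lambda,a'\rangle|\le m^2\delta$. So (1) with $v=a+a'$ gives $\psi(a)\le K\psi(a+a')+m^2\delta$, whence

$$
q(a)\le\sqrt K\,q(a+a')+m\sqrt{2\delta}.
$$

With $V=\max_lq(v_l)$ we have $q(a-\sum_{l\le i}c_lv_l)\le mhV$ and $V^2\ge2/m$. Thus (2) holds, and Lemma 2.3 gives $t\le4M_m(K')\,m^{\beta-2}\le1$.

*Step 3: separation.* The convex set $\mathcal C$ does not meet the open convex set $\{t>1,\ \|\xi\|_\infty<\delta\}$. Hence there is $(\nu_0,\nu)\ne0$, with $\nu_0\ge0$, such that

$$
\nu_0t-\nu\cdot\xi\le\nu_0-\delta\|\nu\|_1\qquad\text{for all }(t,\xi)\in\mathcal C.
$$

The set $\mathcal C$ contains a point with $\xi=0$: take $\psi=\frac12\|\cdot\|^2$, orthogonal vectors $v_l$, and $g_\lambda=\sum_l\lambda_lv_l$. So $\nu_0=0$ would force $\nu=0$. We may therefore take $\nu_0=1$, and then $t\le1+\nu\cdot\xi$ on $\mathcal C$. By homogeneity, this proves (3) whenever $\sum_l\psi(v_l)>0$.

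If all $\psi(v_l)$ vanish, then (1) with $v=u\pm v_l$ gives $\langle g_\lambda,v_l\rangle=0$, and both sides of (3) are zero. $\square$

**2.3. Convergence rate for the nested algorithm.** Fix the data given by Proposition 2.4, and set $A_j=m^{j\beta}/K$. The Nested Inertial Proximal Algorithm, (NIPA) for short, consists of procedures $R_j$, $j\ge0$. Each takes a point $z$ and an inertial vector $D$, and returns a pair $(b,z^+)$.

> **(NIPA)**
>
> $R_0(z,D)$: set $b=z-D$ and $z^+=b-\frac1K\,g(b)$.
>
> $R_{j+1}(z,D)$: set $z_0=z$. For $l=1,\dots,m$:
>
> 1. form $d_l$ as in (3);
> 2. compute $(b_l,z_l)=R_j\big(z_{l-1},\ \frac1mD+A_jd_l\big)$;
> 3. if $l<m$, call $g_\lambda=g\big(\sum_{i\le l}\lambda_ib_i\big)$ for each $\lambda\in\Lambda_l$.
>
> Return $b=\frac1m\sum_lb_l$ and $z^+=z_m$.

In the proximal model, the basic step reads

$$
z^+=\big(1-\tfrac1K\big)b+\tfrac1K\operatorname{prox}_{\Phi_k}(b).
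$$

As in (RIPA), this is a relaxed proximal step at an extrapolated point. The extrapolation $-D$ now carries one contribution from each time scale.

**Proposition 2.5.** *Under $(H')$, for all $j\ge0$ and $z,D\in\mathcal H$, the pair $(b,z^+)=R_j(z,D)$ satisfies*

$$
A_j\Psi(b)+\langle D,b-x^*\rangle+\tfrac12\|z^+-x^*\|^2\le\tfrac12\|z-x^*\|^2.\tag{4}
$$

*Proof.* For $j=0$, combine Lemma 2.2 at $u=b-x^*$ with

$$
\tfrac12\|z-x^*\|^2=\tfrac12\|b-x^*\|^2+\langle D,b-x^*\rangle+\tfrac12\|D\|^2.
$$

Suppose that (4) holds at level $j$, and consider $R_{j+1}(z,D)$. Put $v_l=b_l-x^*$. Adding the inequalities (4) of the $m$ inner procedures gives

$$
A_j\sum_{l=1}^m\big(\psi(v_l)+\langle d_l,v_l\rangle\big)+\langle D,b-x^*\rangle+\tfrac12\|z^+-x^*\|^2\le\tfrac12\|z-x^*\|^2.
$$

The coordinates of each $\lambda$ sum to one, so $\sum_i\lambda_ib_i-x^*=\sum_i\lambda_iv_i$. The vectors $g_\lambda$ thus satisfy the hypothesis of Proposition 2.4. By (3), the first term above is at least $A_jm^\beta\Psi(b)=A_{j+1}\Psi(b)$. $\square$

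*Proof of Theorem 1.3(ii).* Let $n=\sum_i|\Lambda_i|$. The number $n_j$ of calls made by $R_j$ satisfies $n_0=1$ and $n_{j+1}=mn_j+n$, so $n_j\le(1+n)m^j$. Take the largest $j$ with $n_j<N$. Then $N\le(1+n)m^{j+1}$. Under $(H')$, inequality (4) for $R_j(x_0,0)$ gives

$$
\Psi(b)\le\frac K2\,m^{-j\beta}\|x_0-x^*\|^2\le\frac K2\Big(\frac{(1+n)m}{N}\Big)^\beta\|x_0-x^*\|^2.\tag{5}
$$

In the gradient model, output $b$. In the proximal model, Lemma 2.1 shows that (5) bounds $\operatorname{env}_1\Psi(b)$. Make one more call, and output $p=\operatorname{prox}_{\Phi_k}(b)$. By (10),

$$
\Psi(p)\le\Phi_k(p)-\Phi^*\le\operatorname{env}_1\Phi_k(b)-\Phi^*\le K\operatorname{env}_1\Psi(b).\tag{6}
$$

Each of the $j+1=\mathcal O(\log N)$ levels stores a bounded number of vectors. $\square$

**Remark 2.6.** Since $d_1=0$, the run $R_j(x_0,0)$ is the beginning of the run $R_{j+1}(x_0,0)$. The horizon need not be known in advance.

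**Remark 2.7.** For $\mathscr Q$ there is a simple explicit instance. Let $B$ be the symmetric bilinear form with $\psi(u)=\frac12B(u,u)$, and let $(v_1,g)$ be admissible. Taking $v=v_1+tv_2$ in (1), for all real $t$, gives

$$
\big(\langle g,v_2\rangle-KB(v_1,v_2)\big)^2\le4K(K-1)\,\psi(v_1)\psi(v_2).
$$

With $s=\sqrt{1-1/K}$, it follows that $B(v_1,v_2)\le\frac1K\langle g,v_2\rangle+s(\psi(v_1)+\psi(v_2))$. So (3) holds with

$$
m=2,\qquad\Lambda_1=\{1\},\qquad d_2=\frac{g}{K(1+s)},\qquad\beta=2-\log_2(1+s)>1.
$$

**2.4. Lower bound for arbitrary methods.** For $K_0>1$, let $\gamma_m(K_0)\in\,]0,1]$ be the supremum of the numbers $\gamma>0$ for which some $\frac12q^2\in\mathscr G$ has a $K_0$-chain $(v_1,\dots,v_m)$ satisfying

$$
q(v_l)\le1\quad\text{for all }l,\qquad q\Big(\sum_lc_lv_l\Big)\ge\gamma\,\Big|\sum_lc_l\Big|\quad\text{for all }c\in\mathbb R^m.\tag{7}
$$

**Theorem 2.8.** *Let $1<K_0<K$ and $r=\sqrt{K/K_0}$. In both models, for every $N\ge1$,*

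$$
E_N\ge\frac{r-1}{64\,r^2}\cdot\frac{\gamma_{N+1}(K_0)^2}{N+1}.
$$

*Proof.* Put $m=N+1$, and define $s\in\,]0,1[$ by $r^2s^2=(r-1)/2$. Take a $K_0$-chain satisfying (7). For $u\in\mathbb R^m$, with $u_0=0$, set

$$
q_k(u)=s\,q\Big(\sum_{l\le k}(u_l-u_{l-1})v_l\Big)\qquad(1\le k\le m).
$$

The seminorm $q_k$ depends only on $u_1,\dots,u_k$, and it is $s$-Lipschitz in $u_k$. Moreover $\gamma s|u_k|\le q_k(u)\le\sqrt{K_0}\,q_m(u)$. For $k\le N$, define

$$
f=\tfrac12q_m^2,\qquad\tilde f_k=\tfrac{r^2}2q_k^2,\qquad f_k=\max(f,\tilde f_k).
$$

Then $f\le f_k\le Kf$.

*Step 1: the $k$-th call sees only $k$ coordinates.* Let $0<\varepsilon\le\frac1{2\sqrt m}$, and suppose that

$$
|u_l-m^{-1/2}|\le\varepsilon\qquad\text{for all }l\ge k.\tag{8}
$$

Put $p=\operatorname{prox}_{\tilde f_k}(u)$. Then $p_l=u_l$ for $l>k$. Since $u-p\in r^2q_k(p)\,\partial q_k(p)$, we have $|u_k-p_k|\le r^2s\,q_k(p)$. Therefore

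$$
q_m(p)\le q_k(p)+s\sum_{l>k}|p_l-p_{l-1}|\le\frac{r+1}2\,q_k(p)+2ms\varepsilon.
$$

Also $q_k(p)\ge\gamma s\big(|u_k|-r^2s\,q_k(p)\big)$, which gives $r\,q_k(p)\ge\gamma s/(2\sqrt m)$. We can thus fix $\varepsilon$, independently of $k$ and $u$, such that (8) implies $q_m(p)\le r\,q_k(p)$. This means that $f_k(p)=\tilde f_k(p)$. As $f_k\ge\tilde f_k$ everywhere, it follows that $p=\operatorname{prox}_{f_k}(u)$.

*Step 2: choice of the coordinates.* For orthonormal vectors $e_1,\dots,e_m$, put

$$
x^*=-m^{-1/2}\sum_le_l,\qquad Ux=\big(\langle x,e_l\rangle+m^{-1/2}\big)_{l\le m}.
$$

Set $\Psi=f\circ U$, $\Phi_k=f_k\circ U$ for $k\le N$, and $\Phi_k=\Psi$ for $k>N$. These functions satisfy $(H)$, with $\|x^*\|=1$. In the gradient model we use their envelopes $\operatorname{env}_1$, which satisfy $(H)$ by (10). The answers in that model are determined by the proximal answers.

Fix a method, and run it with $\tilde f_k$ in place of $f_k$. Let $y_1,\dots,y_N$ be its queries and $y_m$ its output. The answer at $y_k$ depends only on $y_k$ and $e_1,\dots,e_k$. So the random vectors $y_1,\dots,y_k$ are defined as soon as $e_1,\dots,e_{k-1}$ are chosen.

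Take an infinite orthonormal sequence orthogonal to $e_1,\dots,e_{k-1}$. Its scalar products with $y_1,\dots,y_k$ tend to zero almost surely. We may therefore choose $e_k$ in this sequence such that

$$
\mathbb P\Big(\max_{i\le k}|\langle y_i,e_k\rangle|>\varepsilon\Big)\le\frac1{2m}.
$$

Do this for $k=1,\dots,m$. With probability at least $\frac12$, the vector $Uy_k$ satisfies (8) for every $k\le m$. On this event, Step 1 shows that the run coincides with the run against the true potentials.

*Step 3: the error.* We have $f(u)\ge\frac12\gamma^2s^2u_m^2$. On the above event $(Uy_m)_m\ge\frac1{2\sqrt m}$, so (11) gives

$$
\Psi(y_m)\ge\operatorname{env}_1\Psi(y_m)\ge\frac{\gamma^2s^2}{2(1+\gamma^2s^2)}\cdot\frac1{4m}\ge\frac{\gamma^2s^2}{16m}.
$$

In both models the expected error is at least $\gamma^2s^2/(32m)$. Let $\gamma$ tend to $\gamma_m(K_0)$. $\square$

*Proof of Theorem 1.3(i).* Part (ii) gives $\limsup_N\log E_N/\log N\le\tau(K)-2$. Theorem 2.8 and Lemma B.1(iii) give $\liminf_N\log E_N/\log N\ge\tau(K_0)-2$ for every $K_0\in\,]1,K[$. Let $K_0\uparrow K$, and use Lemma B.2. $\square$

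## 3. APPLICATION TO PARTICULAR CLASSES OF GEOMETRIES

**3.1. The superreflexive case.** The following is the theorem of Gurarii–Gurarii and James [11, 13], in the uniform form that we need.

**Proposition 3.1.** *If $\mathscr G$ is superreflexive, then $\tau(K)<1$ for every $K>1$. Otherwise $\tau(K)=1$ for every $K>1$.*

*Proof.* Suppose that $\tau(K)=1$ for some $K>1$. By Lemma B.1(iii), for every $m$ there are a seminorm $q^{(m)}$ and a $K$-chain $(v_l^{(m)})_{l\le m}$ satisfying (7) with $\gamma=\frac12$. For a finitely supported sequence $c$, let $\|c\|_Y$ be the limit of $q^{(m)}(\sum_lc_lv_l^{(m)})$ along a free ultrafilter. This is a norm. The completion $Y$ is finitely representable in $\mathscr G$, because the convergence is uniform on bounded subsets of each finite-dimensional space.

The unit vectors form a bounded Schauder basis of $Y$, so their only possible weak cluster point is $0$. But $c\mapsto\sum_lc_l$ is a continuous functional equal to $1$ on each of them. Hence $Y$ is not reflexive.

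Conversely, let $Y$ be nonreflexive and finitely representable in $\mathscr G$, and let $K>1$. Take $\varphi\in Y^{***}$ of norm one vanishing on $Y$, and $\zeta$ in the unit ball of $Y^{**}$ with $\varphi(\zeta)=\frac12$. On the set

$$
S=\{\zeta-y:\ y\in Y,\ \|y\|\le1\},
$$

the functional $\varphi$ equals $\frac12$ and the norm lies in $[\frac12,2]$. By Goldstine's theorem, $0$ belongs to the weak\* closure of $S$. By Theorem B.3(iv), $S$ contains a basic sequence with constant less than $\sqrt K$. By Theorem B.3(iii), its initial segments can be transferred almost isometrically to $\mathscr G$. Thus $\gamma_m(K)\ge\frac15$ for all $m$, and $\tau(K)=1$ by Lemma B.1(ii). $\square$

*Proof of Theorem 1.4.* (i) This follows from Proposition 3.1 and Theorem 1.3.

(ii) Proposition 3.1 and Lemma B.1(iii) give $\gamma_m(K_0)=1$ for all $m$ and all $K_0>1$. Theorem 2.8 then gives the lower bound. For the upper bound, iterate $R_0(\cdot,0)$ exactly $N-1$ times from the origin, add the inequalities (4), and average the points $b$. In the proximal model, conclude by (6).

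(iii) The space $X$ is finitely representable in $\mathscr G_X$, which gives one implication. Suppose that $X$ is superreflexive. Then so is $W=\ell_2(X\oplus_2\mathcal H)$, by Theorem B.3(ii).

Consider all functions $\frac12\|T\cdot\|_Z^2$, where $Z$ is a quotient of $W$ and $T:\mathcal H\to Z$ is bounded and linear. They form a geometry containing $\mathscr G_X$. Indeed, $W\oplus_2W$ is isometric to $W$, which handles sums. The envelope $\operatorname{env}_\mu$ at $u$ is half the squared distance, in $Z\oplus_2\mathcal H$, from $(0,u/\sqrt\mu)$ to the closed subspace $\{(Tv,v/\sqrt\mu):v\in\mathcal H\}$.

If $\tau(K)=1$ for $\mathscr G_X$, the unit balls of quotients of $W$ contain arbitrarily long $K$-chains satisfying (7) with $\gamma=\frac12$. For such a chain and every $i<m$,

$$
\operatorname{dist}\big(\operatorname{conv}(v_1,\dots,v_i),\operatorname{conv}(v_{i+1},\dots,v_m)\big)\ge\frac1{2\sqrt K}.
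$$

Lifting the chain to the ball of radius $2$ of $W$ preserves this inequality, which contradicts Theorem B.3(i). Conclude by Proposition 3.1. $\square$

**3.2. The quadratic case.** The next computation is a quantitative form of the Helson–Szegő argument [12]. The extremal chain is Babenko's example [4].

**Proposition 3.2.** *For $\mathscr Q$ and $K>1$, we have $\tau(K)=\frac2\pi\arccos K^{-1/2}$.*

*Proof.* Put $\theta=\arccos K^{-1/2}$. In a Hilbert space, $(v_l)$ is a $K$-chain if and only if $|\langle u,v\rangle|\le\sin\theta\,\|u\|\|v\|$ for every $i$, every $u\in\operatorname{span}(v_l)_{l\le i}$ and every $v\in\operatorname{span}(v_l)_{l>i}$. Below, integrals are taken on the unit circle with normalized measure, and $D_m(z)=z+\dots+z^m$.

*Upper bound.* Extend a $K$-chain by zero to all integer indices. In the complexified space, put $V(z)=\sum_lv_lz^l$ and $w=\|V\|^2$. Fix $0<s<1-2\theta/\pi$, and let $f(z)=(1-z)^{-s/2}=\sum_{j\ge0}f_jz^j$. Its coefficients are real and square summable. Set

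$$
P_i=\sum_{j\ge0}f_jv_{i-j},\qquad F_i=\sum_{j\ge0}f_jv_{i+1+j}\qquad(i\in\mathbb Z).
$$

Their generating functions are $f(z)V(z)$ and $z^{-1}f(z^{-1})V(z)$. By Parseval's identity, the chain property and the Cauchy–Schwarz inequality,

$$
\int zf^2w=\sum_i\langle P_i,F_i\rangle\le\sin\theta\int|f|^2w.
$$

Since $|\arg(1-z)|\le\pi/2$ and $|(1-z)f^2|\le2$, we have $\operatorname{Re}(zf^2)\ge\cos(\pi s/2)|f|^2-2$. As $\cos(\pi s/2)>\sin\theta$, we obtain $\int|1-z|^{-s}w\le C\int w$, with $C$ depending only on $s$ and $\theta$. Using $|D_m|\le\min(m,2/|1-z|)$, we find

$$
\Big\|\sum_lv_l\Big\|^2=\Big\|\int V\,\overline{D_m}\Big\|^2\le\int|1-z|^{-s}w\int|1-z|^s|D_m|^2\le C'm^{1-s}\sum_l\|v_l\|^2.
$$

Hence $\tau(K)\le2\theta/\pi$.

*Lower bound.* Put $t=2\theta/\pi$ and $w=|1-z|^{-t}$. Take $v_l=z^l$ in $L^2(w)$, regarded as a real Hilbert space. For $u,v$ as above, $v\bar u$ is a polynomial vanishing at $0$. Since $(1-z)^{-t}$ belongs to the Hardy space $H^1$, we have $\int v\bar u\,(1-z)^{-t}=0$. The argument of $(1-z)^{-t}$ lies in $[-\theta,\theta]$, so

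$$
|w-\cos\theta\,(1-z)^{-t}|\le w\sin\theta.
$$

Therefore $|\int v\bar u\,w|\le\sin\theta\,\|u\|\|v\|$, and $(v_l)$ is a $K$-chain. The norms $\|v_l\|$ are all equal, while $\int|D_m|^2w\ge c\,m^{1+t}$. Hence $\tau(K)\ge t$. $\square$

Every geometry contains $\mathscr Q$, so the optimal exponent is always less than $2$ when $K>1$. If the potentials themselves are quadratic, the upper bound improves.

**Corollary 3.3.** *Let $K>1$, $\chi\ge1$ and $0<\beta<1+\frac4\pi\arctan K^{-1/2}$. Let $W,W_k$ be symmetric matrices with $0\preceq W\preceq W_k\preceq KW$ and $W_k\preceq I$. Assume that the nonzero eigenvalues of $W$ are at least $1/\chi$. Let $x^*$ be the orthogonal projection of $x_0$ onto $\ker W$, and let $0<\varepsilon\le\frac12$.*

*Then a method with predetermined coefficients finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ using $\mathcal O(\chi^{1/\beta}\log(1/\varepsilon))$ matrix-vector products, the $k$-th one with $W_k$. The constant depends only on $K$ and $\beta$.*

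*Proof.* Write $W_k=W^{1/2}BW^{1/2}$ with $I\preceq B\preceq KI$. Since $(B-I)(KI-B)\succeq0$, we have $K\|a\|^2+\|Ba\|^2\le(K+1)\langle Ba,a\rangle$. By Young's inequality, for all $a,a'$,

$$
\tfrac K{K+1}\|a\|^2+\langle Ba,a'-a\rangle\le\tfrac{K+1}4\|a'\|^2.
$$

So $(H')$ holds in $\mathscr Q$ with $\psi(u)=\frac K{2(K+1)}\langle Wu,u\rangle$ and $g(y)=\frac12W_ky$, the constant $K$ being replaced by $\tilde K=\frac{(K+1)^2}{4K}$. By Proposition 3.2, $2-\tau(\tilde K)=1+\frac4\pi\arctan K^{-1/2}$.

All the points generated by (NIPA) lie in $x_0+\operatorname{range}W$. Thus (5) gives $\|b-x^*\|^2\le C\chi N^{-\beta}\|x_0-x^*\|^2$. A run of $\mathcal O(\chi^{1/\beta})$ calls halves the distance to $x^*$, and it remains to restart from $b$. $\square$

When the $W_k$ are graph Laplacians, each product is one round of local communication, and the method needs no global operation. Consensus over spectrally equivalent connected networks is therefore accelerated, without the common connected subgraph required in [17].

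**3.3. The case $X=L^p$.**

**Proposition 3.4.** *Let $1<p<2$ and $X=L^p(0,1)$. For $\mathscr G_X$ we have $\frac2p-1\le\tau(K)<1$ for all $K>1$, and $\tau(K)\to\frac2p-1$ as $K\downarrow1$.*

*Proof.* Put $\omega=\frac2p-1$. Disjointly supported unit vectors give $M_m(K)\ge m^\omega$. Theorem 1.4(iii) and Proposition 3.1 give $\tau(K)<1$.

Clarkson's inequality implies $\|u+v\|_p^2+\|u-v\|_p^2\le2(\|u\|_p^p+\|v\|_p^p)^{2/p}$. By convexity of $a\mapsto a^{2/p}$, the functions $\psi=\frac12\|T\cdot\|_p^2$ satisfy

$$
\psi(u+v)+\psi(u-v)\le2(1-t)^{-\omega}\psi(u)+2t^{-\omega}\psi(v)\qquad(0<t<1).\tag{9}
$$

So does $\frac12\|\cdot\|^2$. Inequality (9) passes to sums and linear changes of variable. It also passes to envelopes, by splitting $u$ and $v$ at their proximal points. Hence it holds throughout $\mathscr G_X$.

Take $m\ge2$, $t=1/m$ and a $(1+\frac1m)$-chain of length $m$. For $u=v_1+\dots+v_i$ and $v=v_{i+1}$, we have $\psi(u-v)\ge(1-\frac1m)\psi(u)$. So (9) yields

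$$
\psi(u+v)\le\big(1+\tfrac5m\big)\psi(u)+2m^\omega\psi(v).
$$

By iteration, $M_m(1+\frac1m)\le2e^5m^\omega$. Lemma B.1(i) gives $\tau(1+\frac1m)\le\omega+\log(2e^5)/\log m$. Since $\tau$ is nondecreasing, the limit follows. $\square$

Figure 1 collects these results.

| Geometry | Optimal exponent for $K>1$ | Limit as $K\downarrow1$ |
|---|---|---|
| $\mathscr Q$ | $1+\frac2\pi\arcsin K^{-1/2}$ | $2$ |
| $\mathscr G_{L^p}$, $1<p<2$ | in $]1,\,3-\frac2p]$ | $3-\frac2p$ |
| superreflexive | $2-\tau(K)\in\,]1,2[$ | in $]1,2]$ |
| not superreflexive, such as $\mathscr G_{\ell_1}$ or $\mathscr G_{\ell_\infty}$ | $1$ | $1$ |

Figure 1: The optimal rate exponent under assumption $(H)$.

## APPENDIX A. MOREAU ENVELOPES

For $\Phi$ convex and continuous, and $\mu>0$, set

$$
\operatorname{env}_\mu\Phi(x)=\min_{v\in\mathcal H}\Big\{\Phi(v)+\frac1{2\mu}\|x-v\|^2\Big\}.
$$

The unique minimizer is $\operatorname{prox}_{\mu\Phi}(x)$. The envelope is convex, and its gradient $\frac1\mu(I-\operatorname{prox}_{\mu\Phi})$ is $\frac1\mu$-Lipschitz. The operation preserves order and commutes with translations. Moreover $\operatorname{env}_1(K\Psi)\le K\operatorname{env}_1\Psi$ for $K\ge1$. Thus $(H)$ implies

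$$
\operatorname{env}_1\Psi\le\operatorname{env}_1\Phi_k-\Phi^*\le K\operatorname{env}_1\Psi.\tag{10}
$$

For $a\in\mathcal H$, a one-dimensional minimization gives

$$
\operatorname{env}_\mu\big(\tfrac12\langle a,\cdot\rangle^2\big)(x)=\frac{\langle a,x\rangle^2}{2(1+\mu\|a\|^2)}.\tag{11}
$$

## APPENDIX B. AUXILIARY RESULTS

**Lemma B.1.** *Fix a geometry and $K>1$, and omit $K$ from the notation.*

(i) *The limit defining $\tau$ exists, and $m^\tau\le M_m\le m$ for all $m$.*

(ii) $1\le m\gamma_m^2\le M_m\le\gamma_1^2+\dots+\gamma_m^2$.

(iii) $m\gamma_m^2=m^{\tau+o(1)}$. *If $\tau=1$, then $\gamma_m=1$ for all $m$.*

*Proof.* (i) The sequence $(M_m)$ is nondecreasing, and $1\le M_m\le m$ by convexity. Cut a chain of length $mn$ into $m$ consecutive blocks of length $n$. Each block is a $K$-chain, and so is the sequence of block sums. Hence $M_{mn}\le M_mM_n$. It follows that $M_m\le M_n^{\lceil\log m/\log n\rceil}$ for $n\ge2$. So $\log M_m/\log m$ converges to its infimum over $m\ge2$.

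(ii) Orthonormal vectors give the first inequality, and (7) with $c=(1,\dots,1)$ gives the second. For the third, take a $K$-chain. By the Hahn–Banach theorem, there is a linear functional $\varphi$ with $|\varphi|\le q$ and $\varphi(\sum_lv_l)=q(\sum_lv_l)$. Put $r_l=|\varphi(v_l)|/q(v_l)$, with $0/0=0$.

Let $r$ be the $j$-th largest of these numbers. If $r>0$, keep $j$ indices with $r_l\ge r$, in their original order. The vectors $rv_l/\varphi(v_l)$ form a $K$-chain satisfying (7) with $\gamma=r$. Hence $r\le\gamma_j$, and

$$
q\Big(\sum_lv_l\Big)^2\le\Big(\sum_lr_l\,q(v_l)\Big)^2\le\sum_{j\le m}\gamma_j^2\ \sum_lq(v_l)^2.
$$

(iii) By (ii), $1\le m\gamma_m^2\le m^{\tau+o(1)}$, which settles the case $\tau=0$. Let $\tau>0$, $\delta>0$ and $n=\lceil m^{1+\delta}\rceil$. The sequence $(\gamma_j)$ is nonincreasing, so

$$
n^\tau\le M_n\le\sum_{j\le m}\frac{M_j}j+n\gamma_m^2\le M_m(1+\log m)+n\gamma_m^2.
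$$

For large $m$, the first term on the right is at most $n^\tau/2$. Hence $\gamma_m^2\ge\frac12n^{\tau-1}$, and we let $\delta\downarrow0$. Finally, if $\tau=1$, then $m\le\sum_{j\le m}\gamma_j^2$ with all $\gamma_j\le1$, so $\gamma_m=1$. $\square$

The next proof is an instance of the real interpolation method [5], written as a mixture of Moreau envelopes.

**Lemma B.2.** *For every geometry and $1<K'<K$,*

$$
\frac{\log K'}{\log K}\,\tau(K)\le\tau(K')\le\tau(K).
$$

*In particular, $\tau$ is continuous on $]1,+\infty[$.*

*Proof.* The second inequality is clear. Fix $\theta\in\,]0,1[$ with $K^{1-\theta}<K'$. Take a $K$-chain for $\psi$ satisfying (7), and orthonormal vectors $e_1,\dots,e_m$. Define

$$
\eta(u)=\psi\Big(\sum_l\langle u,e_l\rangle v_l\Big),\qquad\hat\eta(u)=\int_0^{+\infty}\mu^{\theta-1}\operatorname{env}_\mu\eta(u)\,d\mu.
$$

Then $\eta\in\mathscr G$. The integral converges because $\operatorname{env}_\mu\eta(u)\le\min\big(\eta(u),\|u\|^2/(2\mu)\big)$.

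Let $P_i$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_i)$. Since $\eta\circ P_i\le K\eta$,

$$
\operatorname{env}_\mu\eta(P_iu)\le\inf_v\Big\{K\eta(v)+\frac1{2\mu}\|u-v\|^2\Big\}=K\operatorname{env}_{K\mu}\eta(u).
$$

By integration, $\hat\eta\circ P_i\le K^{1-\theta}\hat\eta$. So $(e_l)$ is a $K^{1-\theta}$-chain for $\hat\eta$.

Put $e=\sum_le_l$. By (7), $\eta(e_l)\le\frac12$ and $\eta\ge\frac12\gamma^2\langle e,\cdot\rangle^2$. Minimizing along $\mathbb Re_l$ in the first case, and using (11) in the second, we get

$$
\operatorname{env}_\mu\eta(e_l)\le\frac1{2(1+\mu)},\qquad\operatorname{env}_\mu\eta(e)\ge\frac{m^2\gamma^2}{2(1+\mu m\gamma^2)}.
$$

Integration and a change of variable give

$$
\hat\eta(e)\ge(m\gamma^2)^{1-\theta}\sum_l\hat\eta(e_l).
$$

The function $\eta$ is positive on the unit sphere of $\operatorname{span}(e_l)$, by the chain property and $q(v_l)\ge\gamma$. So is $\hat\eta$. On this sphere, $\hat\eta$ is a uniform limit of finite Riemann sums, which belong to $\mathscr G$. For sufficiently close sums, $(e_l)$ is a $K'$-chain. Consequently

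$$
M_m(K')\ge\big(m\gamma_m(K)^2\big)^{1-\theta}.
$$

By Lemma B.1(iii), $\tau(K')\ge(1-\theta)\tau(K)$. Let $1-\theta$ increase to $\log K'/\log K$. $\square$

We finally state the classical facts used in Section 3.1. See [20] for (i) and (ii), and [1] for (iii) and (iv).

**Theorem B.3.** (i) *(James) If $W$ is superreflexive and $\varepsilon>0$, there is $m$ such that the unit ball of $W$ contains no $w_1,\dots,w_m$ with $\operatorname{dist}(\operatorname{conv}(w_1,\dots,w_i),\operatorname{conv}(w_{i+1},\dots,w_m))\ge\varepsilon$ for all $1\le i<m$.*

(ii) *(Enflo, Day) If $X$ is superreflexive, then $\ell_2(X\oplus_2\mathcal H)$ has an equivalent uniformly convex norm, and hence is superreflexive.*

(iii) *(Local reflexivity) For every Banach space $Y$, the bidual $Y^{**}$ is finitely representable in $Y$.*

(iv) *(Selection principle) Let $S$ be a subset of a dual Banach space. If $0$ lies in the weak\* closure of $S$ but not in its norm closure, then for every $\varepsilon>0$ the set $S$ contains a basic sequence with basis constant less than $1+\varepsilon$.*
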